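# Wasserstein GANs Converge at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein GAN (WGAN) is meant to minimize the Wasserstein distance, but it is trained with the much weaker distance induced by a finite neural discriminator. We prove that the two distances are equivalent, up to a multiplicative constant, on the distributions produced by a ReLU generator with uniform latent variable. This holds for every generator, with no invertibility or nondegeneracy assumption, and for every GroupSort discriminator, down to a single neuron. The constant does not depend on the ambient dimension, and a larger but still finite discriminator brings it down to $1+\varepsilon$. Consequently, every such WGAN learns the distributions of its model at the minimax rate $n^{-1/2}$ in Wasserstein distance, and satisfies an oracle inequality outside the model. For a Gaussian latent variable, the same rate holds up to logarithms. In contrast, the idealized WGAN that uses all $1$-Lipschitz functions has worst-case rate $n^{-1/d}$ in latent dimension $d\geq3$.

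## 1. Introduction

Generative Adversarial Networks (Goodfellow et al., 2014) estimate a probability measure $\mu^\star$ on $\mathbb R^D$ by the law $\mu_\theta$ of $G_\theta(Z)$, where $G_\theta$ is a neural network and $Z$ is a $d$-dimensional latent variable. The Wasserstein version (Arjovsky et al., 2017) looks for the element of $\mathscr P=\{\mu_\theta:\theta\in\Theta\}$ closest to $\mu^\star$ in the Wasserstein distance $W_1$. Training replaces $W_1$ by the neural distance $d_{\mathscr D}$, in which the $1$-Lipschitz test functions are restricted to a class $\mathscr D$ of networks.

This substitution raises a dilemma, pointed out by Arora et al. (2017). A small discriminator can be estimated at rate $n^{-1/2}$ from $n$ observations, but may fail to separate distributions that are far apart. A discriminator that approximates all Lipschitz functions inherits the slow convergence of the empirical measure. Analyses of the second kind give rates no better than $n^{-1/d}$ (Schreuder et al., 2021; Huang et al., 2022).

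Biau, Sangnier, and Tanielian (2021), whose framework we adopt, bound the excess risk by $2\varepsilon+c(\varepsilon)/\sqrt n$, with a discriminator that grows as $\varepsilon\to0$. They also introduce a property called *monotonous equivalence*, under which $W_1$ and $d_{\mathscr D}$ are comparable on $\mathscr P$, and support it by simulations.

Comparisons of this kind have been proved for special models. Bai et al. (2019) treat, among others, well-conditioned Gaussians with a single neuron and smooth invertible generators with a tailored discriminator. In the latter case they obtain $W_1^2\lesssim d_{\mathscr D}$, and they handle injective generators through a modified distance. Feizi et al. (2017) treat linear generators and ask which parametric discriminator matches a neural generator of given size. Chae (2022) and Stéphanovitch et al. (2024) allow non-injective generators in nonparametric models, but their discriminators are then collections of Kantorovich potentials rather than networks. The neural discriminators of the latter paper grow with $n$ and require an injective, nondegenerate generator whose image has positive reach. A standard ReLU generator has none of these properties: it can fold the latent space, create atoms, and produce arbitrarily close sheets of different dimensions.

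We show that none of these restrictions is needed. Our contributions are as follows.

(i) For every ReLU generator with uniform latent variable and every GroupSort discriminator, $d_{\mathscr D}\leq W_1\leq C\,d_{\mathscr D}$ on $\mathscr P$. A Gaussian latent variable costs a logarithmic factor (Section 3.1).

(ii) A finite discriminator achieves $C=1+\varepsilon$. For a uniform latent variable, monotonous equivalence therefore always holds and can be made arbitrarily tight (Section 3.2).

(iii) WGANs with fixed architectures attain the minimax rate $n^{-1/2}$ over $\mathscr P$, with constants independent of $D$ (Section 4).

(iv) Minimizing the exact Wasserstein distance gives the rate $n^{-1/d}$ and no better, so restricting the discriminator is statistically necessary (Section 5).

The longer proofs are deferred to the Appendix.

## 2. Wasserstein GANs

### 2.1 Notation and definitions

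We write $\|\cdot\|$ for the Euclidean norm, $\sigma(f)=\int f\,d\sigma$, and $A_\#\sigma$ for the image of the measure $\sigma$ by $A$. The set of $1$-Lipschitz functions on $\mathbb R^D$ is $\mathrm{Lip}_1$. The latent variable $Z$ is either *uniform* on $[0,1]^d$ or standard *Gaussian* on $\mathbb R^d$.

The generator $G_\theta:\mathbb R^d\to\mathbb R^D$ is a composition of $p\geq2$ affine maps $x\mapsto U_ix+b_i$, separated by the componentwise rectifier $x\mapsto x_+$. Its hidden widths are at most $u\geq2$.

The discriminator $D_\alpha:\mathbb R^D\to\mathbb R$ is a composition of $q\geq2$ affine maps $x\mapsto V_ix+c_i$, separated by the GroupSort activation. Its hidden widths are even, and the activation replaces each consecutive pair of coordinates by its maximum and its minimum. We set $\mathscr D=\{D_\alpha:\alpha\in\Lambda\}$. The following constraints, taken from Biau et al. (2021), are in force throughout.

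**Assumption 1.** *Let $K_1,K_2>0$. The set $\Theta$ consists of all parameters for which the operator norms of the $U_i$ and the norms of the $b_i$ are at most $K_1$. The set $\Lambda$ consists of all parameters for which the rows of $V_1$ have Euclidean norm at most $1$, the rows of $V_2,\dots,V_q$ have $\ell_1$ norm at most $1$, and $\|c_i\|_\infty\leq K_2$.*

Thus $\mathscr D\subseteq\mathrm{Lip}_1$, and
$$d_{\mathscr D}(\mu,\nu)=\sup_{f\in\mathscr D}|\mu(f)-\nu(f)|\ \leq\ W_1(\mu,\nu)=\sup_{f\in\mathrm{Lip}_1}|\mu(f)-\nu(f)|.$$
The scale of the generator is measured by
$$R=\sup\Big\{\frac{\|G_\theta(z)\|}{1+\|z\|}:\theta\in\Theta,\ z\in\operatorname{supp}Z\Big\},$$
which is bounded in terms of $K_1$ and $p$.

Let $\mu_n$ be the empirical measure of an i.i.d. sample $X_1,\dots,X_n$ from $\mu^\star$. For $\delta\geq0$, a *$\delta$-solution of the WGAN problem* is a measurable $\hat\theta_n$ such that
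$$d_{\mathscr D}(\mu_n,\mu_{\hat\theta_n})\leq\inf_{\theta\in\Theta}d_{\mathscr D}(\mu_n,\mu_\theta)+\delta.$$
Replacing $d_{\mathscr D}$ by $W_1$ defines the $\delta$-solutions of the theoretical problem, called *T-WGAN*.

### 2.2 Polyhedral measures

The equivalence results use only one feature of ReLU generators.

**Definition 1.** *For $k\geq0$ and $N\geq2$, let $\mathscr S_k(N)$ be the set of signed measures*
$$\sigma=\sum_{i=1}^N(A_i)_\#(P_i\mathbf 1_{\Delta_i}\,dz),$$
*where $\Delta_i$ is a simplex of $\mathbb R^k$, $P_i$ is a polynomial of degree at most $N$, and $A_i:\mathbb R^k\to\mathbb R^D$ is any affine map. For $k=0$, these are the signed measures with at most $N$ atoms.*

We shall use the standard fact that $m\geq2$ hyperplanes cut a simplex of $\mathbb R^k$ into cells that can be triangulated with at most $m^{c(k)}$ simplices in total.

**Lemma 2.** *For each $\theta$, any cube of $\mathbb R^d$ can be divided into at most $u^{c(d)p}$ simplices on each of which $G_\theta$ is affine.*

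**Proof.** Start from a triangulation of the cube. If the first layers are affine on a simplex, the next hidden layer cuts it along at most $u$ hyperplanes. Triangulate again and iterate. ∎

## 3. Equivalence properties

### 3.1 Every discriminator is sufficient

For a compactly supported signed measure $\sigma$ of total mass zero, put
$$\|\sigma\|_W=\sup_{f\in\mathrm{Lip}_1}\sigma(f),\qquad \|\sigma\|_F=\sup_{\xi\neq0}\frac{|\int e^{i\xi\cdot x}\sigma(dx)|}{\|\xi\|},\qquad \|\sigma\|_+=\sup_{\|e\|=1,\ b\in\mathbb R}\Big|\int(e\cdot x-b)_+\,\sigma(dx)\Big|.$$
The second norm is a Fourier metric of the type introduced by Gabetta et al. (1995), and the third is the neural distance of one neuron. Both are at most $\|\sigma\|_W$. Our central result reverses these inequalities.

**Theorem 3.** *There is $c$, depending only on $k$, such that every $\sigma\in\mathscr S_k(N)$ of total mass zero satisfies*
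$$\|\sigma\|_W\leq N^c\|\sigma\|_F\leq N^{2c}\|\sigma\|_+.$$

Theorem 3 is a Cramér–Wold theorem with a linear modulus. For general distributions on a ball, one-dimensional projections control $W_1$ only with a Hölder exponent of order $2/D$ (Bobkov and Götze, 2024; see also Niles-Weed and Shkrob, 2026). Linear comparisons with projections are known for finitely many atoms, that is, for $k=0$ (Doss et al., 2023). Here the constant is uniform over all configurations of simplices, however thin, close, or overlapping.

The proof shows that any group of nearby sheets is either visible at some frequency, or can be moved cheaply onto a neighboring group or a set of lower dimension.

**Theorem 4.** *There is $\kappa$, depending only on $d$, such that the following holds with $C_0=(1+R/K_2)u^{\kappa p}$, for every discriminator architecture and all $\mu,\nu\in\mathscr P$.*

*(i) If $Z$ is uniform, then $d_{\mathscr D}(\mu,\nu)\leq W_1(\mu,\nu)\leq C_0\,d_{\mathscr D}(\mu,\nu)$.*

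*(ii) If $Z$ is Gaussian, then $W_1(\mu,\nu)\leq C_0m^\kappa\big(d_{\mathscr D}(\mu,\nu)+Re^{-m/4}\big)$ for every integer $m\geq2$.*

**Proof.** Every architecture contains the function $\lambda(e\cdot x-b)_+$ when $\|e\|=1$, $0<\lambda\leq1$, and $\lambda|b|\leq K_2$. Indeed, it suffices to sort the pair $(\lambda(e\cdot x-b),0)$ and carry it through the remaining layers. If $\sigma$ is supported in the ball $B(0,R')$, only $|b|\leq R'$ matters in $\|\sigma\|_+$. Hence
$$\|\sigma\|_+\leq(1+R'/K_2)\sup_{f\in\mathscr D}|\sigma(f)|.\tag{1}$$
Statement (i) follows from Lemma 2, Theorem 3, and (1) with $R'=R(1+\sqrt d)$.

For (ii), let $Q$ be the Taylor polynomial of $e^{-y}$ of degree $10m-1$. On $[0,m/2]$, its error is at most $(m/2)^{10m}/(10m)!\leq(e/20)^{10m}$, so its relative error is at most $e^{-m}$. Let $Z_m$ have density proportional to $\prod_jQ(z_j^2/2)$ on $[-\sqrt m,\sqrt m]^d$. By the Gaussian tail bound, the densities of $Z$ and $Z_m$ differ by at most $c(d)e^{-m/4}$ in $L^1((1+\|z\|)dz)$.

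Replacing $Z$ by $Z_m$ therefore moves $\mu$ and $\nu$ by at most $c(d)Re^{-m/4}$ in $W_1$, and hence in $d_{\mathscr D}$. The difference of the new measures belongs to $\mathscr S_d(2u^{c(d)p}+20dm)$. Apply Theorem 3 and (1) with $R'=R(1+\sqrt{dm})$, and enlarge $\kappa$. ∎

### 3.2 Large discriminators are nearly exact

Universal approximation makes the difference $W_1-d_{\mathscr D}$ small, which says nothing about pairs of distributions closer than the approximation error. The next result controls the ratio at all scales.

**Theorem 5.** *Let $Z$ be uniform and $\varepsilon>0$. There is a discriminator whose depth and hidden widths depend only on $\varepsilon,d,p,u$, and $R/K_2$, such that*
$$d_{\mathscr D}(\mu,\nu)\leq W_1(\mu,\nu)\leq(1+\varepsilon)\,d_{\mathscr D}(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathscr P.$$

Biau et al. (2021, Section 3.2) call the two distances monotonously equivalent if, for some $a,b>0$ and some strictly increasing $C^1$ function $f$,
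$$a f(d_{\mathscr D}(\mu^\star,\mu))\leq W_1(\mu^\star,\mu)\leq b f(d_{\mathscr D}(\mu^\star,\mu))\qquad\text{for all }\mu\in\mathscr P.$$

**Corollary 6.** *Let $Z$ be uniform and let $\mu^\star$ have a finite first moment. Monotonous equivalence holds for every discriminator, with $f(x)=x$ and $a=1$. For each $\varepsilon>0$, some discriminator allows $b=1+\varepsilon$.*

**Proof.** If $\mu^\star\in\mathscr P$, apply Theorems 4 and 5. Otherwise, both distances from $\mu^\star$ are continuous functions on the compact set $\Theta$. They are positive, because $\mathscr D$ contains a multiple of every neuron and therefore determines all one-dimensional projections. Their ratio is thus bounded. Finally, $\sup_\theta[W_1(\mu^\star,\mu_\theta)-d_{\mathscr D}(\mu^\star,\mu_\theta)]$ can be made arbitrarily small by the choice of $\mathscr D$ (Biau et al., 2021, Section 3.1), which gives the last claim. ∎

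### 3.3 The role of piecewise linearity

Finite dimensionality of the model does not explain these results. They fail for a one-parameter family of quadratic generators.

**Proposition 7.** *Let $\nu_t$ be the law of $(Z_1,Z_1^2+t(2Z_2-1))$, with $Z$ uniform on $[0,1]^2$. For every discriminator architecture, $d_{\mathscr D}(\nu_t,\nu_0)/W_1(\nu_t,\nu_0)\to0$ as $t\downarrow0$.*

**Proof.** The test function $|x_2-x_1^2|$ gives $W_1(\nu_t,\nu_0)\geq t/(2\sqrt5)$. Each $D_\alpha$ is locally affine outside $M$ lines, where $M$ depends only on the architecture. Given $Z_1$, the two conditional means of $D_\alpha$ differ by at most $t$. They coincide unless one of these lines meets the vertical segment $\{Z_1\}\times[Z_1^2-t,Z_1^2+t]$. For each line, this has probability at most $3\sqrt t$. Hence $d_{\mathscr D}(\nu_t,\nu_0)\leq3Mt^{3/2}$. ∎

## 4. Asymptotic properties

Let $m_2=(\int\|x\|^2\mu^\star(dx))^{1/2}$ and $\varepsilon_{\rm approx}=\inf_\theta W_1(\mu^\star,\mu_\theta)$. The next lemma is the usual layer-by-layer Rademacher bound (Bartlett and Mendelson, 2002).

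**Lemma 8.** $\mathbb E\,d_{\mathscr D}(\mu^\star,\mu_n)\leq3^q(m_2+K_2)/\sqrt n$.

**Proof.** Let $r_j=\mathbb E\sup_f|n^{-1}\sum_i\epsilon_if(X_i)|$, where the $\epsilon_i$ are independent random signs and $f$ ranges over the possible coordinates of layer $j$ before activation. Then $r_1\leq(m_2+K_2)/\sqrt n$.

The activation produces functions $(f+g)/2\pm|f-g|/2$. Their complexity is at most $3r_j$ by the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). The $\ell_1$ constraint then gives $r_{j+1}\leq3r_j+K_2/\sqrt n$, so that $r_q\leq3^{q-1}(m_2+3K_2/2)/\sqrt n$. By symmetrization, the expectation to be bounded is at most $2r_q$. ∎

**Theorem 9.** *Let $\mu^\star$ be any distribution with $m_2<\infty$, and let $\hat\theta_n$ be a $\delta$-solution of the WGAN problem.*

*(i) If $Z$ is uniform, then*
$$\mathbb E\,W_1(\mu^\star,\mu_{\hat\theta_n})\leq(1+2C)\,\varepsilon_{\rm approx}+C\Big(\frac{2\cdot3^q(m_2+K_2)}{\sqrt n}+\delta\Big),$$
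*with $C=C_0$ for every discriminator, and $C=1+\varepsilon$ for the discriminator of Theorem 5.*

*(ii) If $Z$ is Gaussian and $n\geq2$, the same bound holds for every discriminator, with $C=C_0\lceil2\log n\rceil^\kappa$ and $\delta$ replaced by $\delta+R/\sqrt n$.*

**Proof.** Choose $\nu\in\mathscr P$ with $W_1(\mu^\star,\nu)=\varepsilon_{\rm approx}$. By the definition of $\hat\theta_n$,
$$d_{\mathscr D}(\nu,\mu_{\hat\theta_n})\leq2d_{\mathscr D}(\nu,\mu_n)+\delta\leq2\varepsilon_{\rm approx}+2d_{\mathscr D}(\mu^\star,\mu_n)+\delta.$$
Apply Theorem 4 or 5 to the pair $(\nu,\mu_{\hat\theta_n})$, with $m=\lceil2\log n\rceil$ in the Gaussian case. Conclude by the triangle inequality and Lemma 8. ∎

In particular, the factor in front of the approximation error can be made arbitrarily close to $3$ by a discriminator that depends neither on $n$ nor on $\mu^\star$.

**Corollary 10.** *Let $Z$ be uniform. For every discriminator, exact solutions of the WGAN problem satisfy*
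$$\sup_{\mu^\star\in\mathscr P}\mathbb E\,W_1(\mu^\star,\mu_{\hat\theta_n})\asymp\inf_{\hat\mu}\sup_{\mu^\star\in\mathscr P}\mathbb E\,W_1(\mu^\star,\hat\mu)\asymp n^{-1/2},$$
*where the infimum is over all estimators and the constants do not depend on $D$.*

**Proof.** The upper bound is Theorem 9, since $m_2\leq R(1+\sqrt d)$. For a small $\lambda=\lambda(K_1,p)>0$ and $a\in[1/4,1/2]$, the model contains the law of $\lambda(Z_1-a)_+/(1-a)$ on a coordinate axis. This law is $a\delta_0+(1-a)\mathcal U[0,\lambda]$. The values $a=1/2-1/(4\sqrt n)$ and $a=1/2$ give laws at distance $\lambda/(8\sqrt n)$, with Kullback–Leibler divergence at most $1/(4n)$. Le Cam's two-point bound completes the proof. ∎

## 5. Understanding the role of the discriminator

The WGAN problem is usually presented as a tractable approximation of the T-WGAN problem. The next theorem shows that the approximation has the better rate.

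**Theorem 11.** *Let $Z$ be uniform and $d\geq3$. Assume that $D$ and all hidden widths of the generator are at least $d+1$. There are $c,C>0$, depending only on $d,p,K_1$, such that, for all $n$, every $\delta$-solution $\tilde\theta_n$ of the T-WGAN problem satisfies*
$$c\,n^{-1/d}-\delta\leq\sup_{\mu^\star\in\mathscr P}\mathbb E\,W_1(\mu^\star,\mu_{\tilde\theta_n})\leq C\,n^{-1/d}+\delta.$$

The architecture is fixed, so the cause is not memorization of the sample. The exact criterion is biased: it rewards merging two sheets of the target whose distance is a small multiple of $n^{-1/d}$. Feizi et al. (2017) found a related effect for the quadratic cost and linear Gaussian generators. Stanczuk et al. (2021) argued, largely from experiments, that WGANs benefit from approximating $W_1$ poorly.

The bias also affects large neural discriminators. GroupSort networks approximate $\mathrm{Lip}_1$ uniformly on compact sets (Anil et al., 2019). So, for each $n$, there is a discriminator for which all exact WGAN solutions are $(cn^{-1/d}/2)$-solutions of the T-WGAN problem. Every fixed discriminator gives the optimal rate, whereas one that grows too fast with $n$ does not.

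Several questions remain open. We have not removed the logarithm for Gaussian $Z$. The exponent $\kappa$ given by our proof grows very quickly with $d$, and we give no useful bound on the size of the discriminator in Theorem 5. Bounds that are also polynomial in $d$ are unlikely in view of the cryptographic obstruction of Chen et al. (2022). Finally, our results concern approximate minimizers and do not address how to compute them.

## Appendix A

### A.1 Proof of Theorem 3

In this subsection, $c$ denotes constants that depend only on $k$ and may change from line to line. Since $N\geq2$, powers $N^c$ absorb multiplicative constants.

A *move* is a signed measure $\tau=a_\#(P\mathbf 1_\Delta dz)-b_\#(P\mathbf 1_\Delta dz)$, where $\Delta$ is a simplex, $P$ is a polynomial, and $a,b$ are affine. We set
$$\operatorname{cost}(\tau)=\max_\Delta\|a-b\|\int_\Delta|P|,\qquad\text{so that}\qquad\|\tau\|_F\leq\|\tau\|_W\leq\operatorname{cost}(\tau).$$
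Embedding $\mathbb R^D$ in a larger space changes none of the three norms, so we may assume $D\geq k$. The first inequality of the theorem follows from the next lemma.

**Lemma 12.** *Every $\sigma\in\mathscr S_k(N)$ of total mass zero is a sum of at most $N^c$ moves, of dimension at most $k$ and degree at most $N^c$, with total cost at most $N^c\|\sigma\|_F$.*

**Proof.** We may assume $\sigma\neq0$, so that $\|\sigma\|_F>0$. Steps 1 to 3 lower the dimension when $k\geq1$.

*Step 1: writing the pieces over a common base.* Perturb each $A_i$ to make it injective. This takes $N$ moves of arbitrarily small cost, so we may assume that the $A_i$ are injective, at the price of doubling $\|\sigma\|_F$.

Let $L_i$ be the range of the linear part of $A_i$. There is a linear map $\pi:\mathbb R^D\to\mathbb R^k$ with
$$\|\pi\|\leq N^c\qquad\text{and}\qquad\|\pi v\|\geq\|v\|\quad\text{for }v\in L_1\cup\dots\cup L_N.$$
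Indeed, take a standard Gaussian matrix acting on $L_1+\dots+L_N$, which has dimension at most $kN$, and extend it by zero on the orthogonal complement. Its squared norm has mean at most $k^2N$. Its restriction to $L_i$ is a $k\times k$ Gaussian matrix, whose least singular value is below $t$ with probability at most $ct$. A union bound and a rescaling give $\pi$.

The affine maps $a_i=A_i\circ(\pi A_i)^{-1}$ are $1$-Lipschitz and satisfy $\pi\circ a_i=\mathrm{id}$. Cut the union of the simplices $\pi A_i(\Delta_i)$ along all their facet hyperplanes, and triangulate. This gives at most $N^c$ simplices $\Delta\subset\mathbb R^k$ with disjoint interiors, such that
$$\sigma=\sum_\Delta\sum_{i=1}^N(a_i)_\#(P_{i,\Delta}\mathbf 1_\Delta\,dz),$$
where the $P_{i,\Delta}$ are polynomials of degree at most $N$, possibly zero.

Fix $\Delta$. Let $T$ be an affine bijection from the standard simplex $\Sigma$ onto $\Delta$, and let $w$ be the least singular value of its linear part. Define the pseudometric $\rho(i,j)=\max_\Delta\|a_i-a_j\|$. For a set $I$ of indices, write $P_I=\sum_{i\in I}P_{i,\Delta}$.

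*Step 2: an isolated group is visible at some frequency.* Let $0<r\leq w$ and $I\neq\emptyset$. Assume that $\rho(i,j)\leq Nr$ for $i,j\in I$, and that $\rho(i,j)\geq r$ for $i\in I$, $j\notin I$. We claim that
$$r\int_\Delta|P_I|\leq N^c\|\sigma\|_F.\tag{2}$$

Markov's inequality on a convex body (Wilhelmsen, 1974) gives $\max_\Sigma\|\nabla Q\|\leq cN^2\max_\Sigma|Q|$ for polynomials $Q$ of degree at most $N$. So, unless $P_I=0$, the interior of $\Sigma$ contains a ball $B_0$ of radius $N^{-c}$ on which $P_I\circ T$ has constant sign and modulus at least $\frac12\max_\Delta|P_I|$.

Next, there is a unit vector $e$ such that $\max_\Delta|e\cdot(a_i-a_j)|\geq N^{-c}\rho(i,j)$ for all $i,j$. To see this, draw $e$ uniformly from the unit sphere of the span of the at most $N^2$ vectors that realize the $\rho(i,j)$, and use a union bound. Fix $i_0\in I$ and put
$$l_j(z)=e\cdot(a_j-a_{i_0})(Tz)/r.$$

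For a nonzero affine function $l$, the set $\{|l|\leq t\max_\Sigma|l|\}$ occupies a fraction at most $ct$ of $\Sigma$. A second union bound therefore gives $\gamma=N^{-c}$ and a point $z_0$, in the ball concentric with $B_0$ and of half its radius, such that
$$|l_i(z_0)-l_j(z_0)|\geq2\gamma\rho(i,j)/r\qquad\text{for all }i,j.$$
Moreover, $\|\nabla(l_i-l_j)\|\leq2\sqrt k\,\rho(i,j)/r$ and $l_{i_0}=0$. Hence, on a ball $B\subset B_0$ with center $z_0$ and radius $N^{-c}$,
$$|l_i-l_i(z_0)|\leq\gamma/4\quad(i\in I),\qquad|l_i-l_j|\geq\gamma\quad(i\in I,\ j\notin I).$$

Let $\chi$ be the indicator of the $\gamma/2$-neighborhood of $\{l_i(z_0):i\in I\}\subset[-N,N]$, convolved with a mollifier of radius $\gamma/4$. Then $\chi(l_j(z))=\mathbf 1_{j\in I}$ for $z\in B$. Let $\phi\geq0$ be a standard bump function supported in $B$ and equal to $1$ on the concentric ball of half the radius. The supports of $\phi$ and $\chi$ have diameter at most $N^c$, and their derivatives up to order $k+3$ are bounded by $N^c$. Consequently,
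$$\int(1+\|\zeta\|)|\hat\phi(\zeta)|\,d\zeta\leq N^c,\qquad\int(1+|\omega|)|\hat\chi(\omega)|\,d\omega\leq N^c.\tag{3}$$

Consider the test function
$$f(x)=\phi(T^{-1}\pi x)\;\chi\big(e\cdot(x-a_{i_0}(\pi x))/r\big).$$
It vanishes unless $\pi x$ is interior to $\Delta$, and $f(a_j(Tz))=\phi(z)\mathbf 1_{j\in I}$. Therefore
$$|\sigma(f)|=\Big|\int_\Delta(\phi\circ T^{-1})P_I\Big|\geq N^{-c}\int_\Delta|P_I|.$$
On the other hand, the arguments of $\phi$ and $\chi$ are affine in $x$, with linear parts of norm at most $N^c/r$ because $r\leq w$. Fourier inversion of $\phi$ and $\chi$ thus writes $f$ as a superposition of exponentials $e^{i\xi\cdot x}$, with weights of modulus $c|\hat\phi(\zeta)\hat\chi(\omega)|$ and frequencies $\|\xi\|\leq N^c(\|\zeta\|+|\omega|)/r$. By (3), $|\sigma(f)|\leq N^c\|\sigma\|_F/r$. This proves (2).

*Step 3: moving the mass.* We run single-linkage clustering on the indices, for the pseudometric $\rho$. Each cluster $I$ carries the measure $(a_I)_\#(P_I\mathbf 1_\Delta dz)$, where $a_I$ is one of the $a_i$, $i\in I$. Start from singletons.

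As long as the smallest distance $r$ between two clusters is less than $w$, choose clusters $I,J$ at distance $r$. Move the density $P_I$ from $a_I$ to $a_J$, and merge the two clusters. The successive values of $r$ are nondecreasing, so $I\cup J$ has diameter at most $Nr$. Also, $I$ is at distance at least $r$ from its complement. By (2), the cost of the move is at most $Nr\int_\Delta|P_I|\leq N^c\|\sigma\|_F$. If $r=0$, the cost is zero.

When the procedure stops, every remaining cluster satisfies (2) with $r=w$. By the definition of $w$, the simplex $\Delta$ lies within distance $\sqrt2w$ of a hyperplane $H$ of $\mathbb R^k$. Let $\Pi$ be the orthogonal projection onto $H$, and move $P_I$ from $a_I$ to $a_I\circ\Pi$. Since $a_I$ is $1$-Lipschitz, the cost is at most $\sqrt2w\int_\Delta|P_I|\leq N^c\|\sigma\|_F$.

The density of $\Pi_\#(P_I\mathbf 1_\Delta dz)$ on $H$ is obtained by integrating $P_I$ between a lower and an upper facet of $\Delta$. It is therefore a polynomial of degree at most $N+1$ on each of at most $c$ simplices of $H$. When $k=1$, this measure is a single atom.

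*Step 4: induction.* Applying Step 3 to every $\Delta$ writes $\sigma$ as a sum of at most $N^c$ moves, of total cost at most $N^c\|\sigma\|_F$, and a remainder $\sigma'\in\mathscr S_{k-1}(N^c)$. The remainder has mass zero, and $\|\sigma'\|_F\leq N^c\|\sigma\|_F$ by the triangle inequality. The lemma for $k$ thus follows from the lemma for $k-1$.

For $k=0$, the $a_i$ are points and the $P_i$ are numbers. Step 2 and the clustering apply with $w=\infty$ and $\phi=1$. They end with a single cluster, whose mass is zero, so there is no remainder. ∎

It remains to prove the second inequality of the theorem. Fix a unit vector $e$ and let $h(b)=\int(e\cdot x-b)_+\sigma(dx)$. This function is Lipschitz, and $h'(b)=-\sigma\{e\cdot x>b\}$ almost everywhere.

Between two consecutive values of $e\cdot A_i$ at the vertices of $\Delta_i$, the polytope $\Delta_i\cap\{e\cdot A_i\geq b\}$ has a fixed combinatorial type, and its vertices are affine in $b$. The integral of $P_i$ over it is then a polynomial in $b$ of degree at most $N+k$. It follows that $\mathbb R$ splits into at most $N^c$ intervals on which $h$ is monotone. Integration by parts gives, for $t\neq0$,
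$$\frac1{|t|}\Big|\int e^{it\,e\cdot x}\sigma(dx)\Big|\leq\int|h'|\leq N^c\sup|h|\leq N^c\|\sigma\|_+.\qquad∎$$

### A.2 Proof of Theorem 5

We first show that finitely many averages of the gradient of a Lipschitz function can be reproduced with a bounded number of affine pieces, whatever the scales involved. The coordinates below are a piecewise linear version of the cylindrical decompositions used in Lipschitz geometry (e.g., Valette, 2005).

**Lemma 13.** *For all $D,L$ and $\varepsilon>0$, there is $M$ with the following property. For any $L$ parallelepipeds $B\subset\mathbb R^D$ of positive volume and any $f\in\mathrm{Lip}_1$, there is a piecewise affine $g\in\mathrm{Lip}_1$, with at most $M$ affine pieces, such that $\|\int_B\nabla(f-g)\|\leq\varepsilon|B|$ for each $B$.*

**Proof.** Let $\eta>0$ be small. Constants $C$ depend only on $D$ and $L$, and constants $C'$ may also depend on $\eta$.

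*Step 1: coordinates.* Let $\mathcal H_D$ be the set of facet hyperplanes of the parallelepipeds, and let $B(0,R_0)$ be a ball containing the parallelepipeds. Choose the last coordinate axis at an angle at least $1/C$ from every $H\in\mathcal H_D$; a random direction works with positive probability. Each $H$ is then the graph of a $C$-Lipschitz affine function on the orthogonal space $\mathbb R^{D-1}$.

Let $\mathcal A_D$ consist of these functions and the constants $\pm R_0$. Let $\mathcal H_{D-1}$ consist of the coincidence sets of two members of $\mathcal A_D$ that are hyperplanes of $\mathbb R^{D-1}$. Repeat the construction down to dimension one. We obtain orthonormal coordinates and, for each $k$, a family $\mathcal A_k$ of $C$-Lipschitz affine functions of $x_{<k}=(x_1,\dots,x_{k-1})$. Sort them pointwise as $\psi_{k,0}\leq\dots\leq\psi_{k,n_k}$, where $n_k\leq C$.

Define $\Phi$ on $\Omega=\prod_k[0,n_k]$ recursively by
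$$\Phi_k(s)=(1-\lambda)\,\psi_{k,i}(\Phi_{<k}(s))+\lambda\,\psi_{k,i+1}(\Phi_{<k}(s)),\qquad s_k=i+\lambda,\quad\lambda\in[0,1].$$
This map is continuous, and its image contains $[-R_0,R_0]^D$.

Let $U$ be a unit cube of the integer grid. By induction on $k$, the map $\Phi_{\leq k}$ is multi-affine on $U$ (affine in each variable separately), and $\Phi_{\leq k}(U)$ lies on one side of every $H\in\mathcal H_k$. Indeed, the statement for $k-1$ implies that the members of $\mathcal A_k$ keep a fixed order on $\Phi_{<k}(U)$.

Put $w_k=\partial_k\Phi_k\geq0$. Since the $\psi_{j,i}$ are $C$-Lipschitz,
$$\partial_k\Phi_j=0\quad(j<k),\qquad\|\partial_k\Phi\|\leq Cw_k.\tag{4}$$
This has the following consequence.

> $(*)$ Let $\Omega'\subseteq\Omega$ be a product set. Suppose that $\|F(s)-F(t)\|\leq\beta\|\Phi(s)-\Phi(t)\|$ whenever $s,t\in\Omega'$ differ in one coordinate. Then $F=\varphi\circ\Phi$, where $\varphi$ is $C\beta$-Lipschitz on $\Phi(\Omega')$.

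To prove $(*)$, go from $s$ to $t$ by changing the coordinates in the order $1,\dots,D$, and let $v_k$ be the $k$th increment of $\Phi$. By (4), its first $k-1$ coordinates vanish, and its norm is at most $C$ times the modulus of its $k$th coordinate. Hence
$$\|v_k\|\leq C\Big(\|\Phi(s)-\Phi(t)\|+\sum_{j<k}\|v_j\|\Big).$$
By induction, $\sum_k\|v_k\|\leq C\|\Phi(s)-\Phi(t)\|$, which gives $(*)$.

On a unit cube, $w_k$ is nonnegative and multi-affine, so it is either identically zero or positive in the interior. Call a cube *regular* if the second case holds for all $k$. The map $\Phi$ is injective on the union of the open regular cubes, with Jacobian $\prod_kw_k$, and the rest of $\Omega$ has a null image. Up to a null set, each $B$ is therefore a disjoint union of images of open regular cubes.

Let $\Omega_\eta$ be the set of points of $\Omega$ whose coordinates are all at distance at least $\eta$ from $\mathbb Z$. It consists of one box in each cube. Let $B_\eta\subset B$ be the union of the images of the open boxes in the cubes that make up $B$. The Jacobian is a nonnegative polynomial of bounded degree on each cube, so
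$$|B\setminus B_\eta|\leq C\eta|B|.\tag{5}$$

*Step 2: smoothing.* For $y\in[-1,1]^D$, define
$$S_y(s)_k=s_k+\eta y_k\min\big(\operatorname{dist}(s_k,\mathbb Z),\eta/2\big).$$
This map sends each unit cube onto itself, and its coordinate derivatives lie in $[1-\eta,1+\eta]$. It multiplies the distances from $s_k$ to the two neighboring integers by factors in the same interval.

On a cube, $\partial_k\Phi(s)$ and $w_k(s)$ are averages of their values at the vertices, with weights that are products of these distances. Applying (4) at the vertices, we get
$$\|\partial_k(\Phi\circ S_y-\Phi)\|\leq C\eta\,w_k.$$
By $(*)$, $\Phi\circ S_y=\Psi_y\circ\Phi$, where $\Psi_y-\mathrm{id}$ is $C\eta$-Lipschitz on $\Phi(\Omega)$. Moreover, $\Psi_y(B)=B$.

Let $y$ have independent coordinates with a fixed smooth density supported in $[-1,1]$, and set $\bar f=\mathbb E\,f\circ\Psi_y$. This function is $(1+C\eta)$-Lipschitz on $\Phi(\Omega)$. A change of variables gives
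$$\Big\|\int_B\nabla(\bar f-f)\Big\|\leq C\eta|B|.\tag{6}$$

Let $\bar F=\bar f\circ\Phi=\mathbb E\,f\circ\Phi\circ S_y$ and $\bar w_k(U)=\max_Uw_k$. Where $\operatorname{dist}(s_j,\mathbb Z)>\eta/2$, averaging over $y_j$ is a convolution in $s_j$ with a smooth kernel. Hence, on each cube $U$, both $F=\bar F$ and $F=\Phi$ satisfy
$$\|\partial_kF\|\leq C\bar w_k(U),\qquad\|\partial_j\partial_kF\|\leq C'\bar w_k(U)\quad\text{where }\operatorname{dist}(s_j,\mathbb Z)>\eta/2.\tag{7}$$

*Step 3: interpolation.* Divide the boxes of $\Omega_\eta$ into cubes of side $h$. Divide each of these into the $D!$ simplices given by the order of the local coordinates (the Kuhn triangulation). Let $\mathcal I$ denote piecewise affine interpolation, and put $\mathcal E=\mathcal IF-F$ for $F\in\{\bar F,\Phi\}$. We claim that if $s,t\in\Omega_\eta$ differ only in coordinate $k$, then
$$\|\mathcal E(s)-\mathcal E(t)\|\leq C'h\|\Phi(s)-\Phi(t)\|.\tag{8}$$

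Along the segment $[s,t]$, we have $w_k\geq\eta^D\bar w_k(U)$ in each cube $U$, because $w_k$ is nonnegative, multi-affine, and independent of $s_k$ there.

Suppose first that $s$ and $t$ lie in the same box. Every Kuhn simplex has an edge parallel to the $k$th axis, so $\partial_k\mathcal IF$ is a difference quotient of $F$ along that edge. By (7), $\|\partial_k\mathcal E\|\leq C'h\bar w_k(U)$, and (8) follows.

Otherwise, let $\bar w$ be the sum of $\bar w_k(U)$ over the cubes met by $[s,t]$. The segment has length at least $\eta$ in each of them, so $\|\Phi(s)-\Phi(t)\|\geq\eta^{D+1}\bar w$. Let $F^0$ be obtained from $F$ by freezing the $k$th variable at $s_k$. The Kuhn interpolant of a function that does not depend on this variable does not depend on it either. So $F^0$ contributes nothing to $\mathcal E(s)-\mathcal E(t)$. By (7), $F-F^0$ is $C'\bar w$-Lipschitz on each of the two boxes, and its interpolation error is at most $C'h\bar w$. This proves (8).

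By $(*)$, we can now choose $h$, depending only on $D,L,\eta$, such that
$$\mathcal I\Phi=\Psi\circ\Phi,\qquad\mathcal I\bar F=f_h\circ\Phi,$$
where $\Psi-\mathrm{id}$ and $f_h-\bar f$ are $\eta$-Lipschitz on $\Phi(\Omega_\eta)$. The function $g_0=f_h\circ\Psi^{-1}$ is then $(1+C\eta)$-Lipschitz on $Y=\mathcal I\Phi(\Omega_\eta)$. Its graph is $(\mathcal I\Phi,\mathcal I\bar F)(\Omega_\eta)$, a union of at most $C'$ affine images of simplices.

*Step 4: extension.* Fix a polyhedral norm with $\|\cdot\|\leq\|\cdot\|_*\leq(1+\eta)\|\cdot\|$, and extend $g_0$ by McShane's formula
$$g(x)=\min_{y\in Y}\big[g_0(y)+(1+C\eta)\|x-y\|_*\big].$$
The epigraph of $g$ is a union of at most $C'$ sums of an affine image of a simplex and a fixed polyhedral cone. So $g$ has at most $C'$ affine pieces, and it is $(1+C\eta)$-Lipschitz.

Since $B$ is convex, $\Psi(B_\eta)\subseteq B$. On $B_\eta$, the differential of $\Psi$ is within $\eta$ of the identity, and $g\circ\Psi=f_h$. With (5) and a change of variables, this gives
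$$|B\setminus\Psi(B_\eta)|\leq C\eta|B|,\qquad\Big\|\int_{\Psi(B_\eta)}\nabla g-\int_{B_\eta}\nabla\bar f\Big\|\leq C\eta|B|.$$
By (5) and (6), $\|\int_B\nabla(f-g)\|\leq C\eta|B|$. Divide $g$ by $1+C\eta$ and take $\eta$ small enough. ∎

We now prove the theorem. Let $\sigma=\mu-\nu$, which belongs to $\mathscr S_d(N)$ with $N=2u^{c(d)p}$. By embedding in a larger space, or by projecting onto a subspace that contains the support, we may assume $d\leq D\leq(d+1)N$. From now on, $C$ depends only on $d$ and $N$, and $\eta\in(0,1)$ is a new small parameter. By Lemma 12, $\sigma$ is a sum of at most $C$ moves of total cost at most $C\|\sigma\|_W$.

*From moves to parallelepipeds.* Consider one move $\tau$, parameterized by the standard simplex $\Sigma$, with $r=\max_\Sigma\|a-b\|>0$. Let $\varrho$ be a fixed mollifier rescaled to radius $\eta r$, and define the vector field
$$v(x)=\int_\Sigma\int_0^1P(z)\,(a-b)(z)\;\varrho\big(x-b(z)-t(a-b)(z)\big)\,dt\,dz.$$
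It is supported in the convex body $K=b(\Sigma)+B(0,2r)$, and $\|v\|_{L^1}\leq\operatorname{cost}(\tau)$. For a Lipschitz function $\varphi$, the integral $\int\nabla\varphi\cdot v$ is the value of $\tau$ on the mollification of $\varphi$. Hence
$$\Big|\tau(\varphi)-\int\nabla\varphi\cdot v\Big|\leq2\eta\operatorname{Lip}(\varphi)\operatorname{cost}(\tau).$$

Any $y\in\eta^2(K-K)$ can be written as $y=b(z')-b(0)+y'$, with $\|z'\|\leq2\eta^2$ and $\|y'\|\leq4\eta^2r$. In the integral defining $v(x+y)$, translate $z$ by $z'$. By equivalence of norms on polynomials of bounded degree, this changes $P(a-b)\mathbf 1_\Sigma$ by at most $C\eta^2\operatorname{cost}(\tau)$ in $L^1$. The argument of $\varrho$ is then shifted by at most $C\eta^2r$, which changes $\varrho$ by at most $C\eta$ in $L^1$. Thus
$$\|v(\cdot+y)-v\|_{L^1}\leq C\eta\operatorname{cost}(\tau).\tag{9}$$

By John's theorem, there is a centered parallelepiped $B_0$ with $B_0\subseteq K-K\subseteq DB_0$. Tile $\mathbb R^D$ by translates $B$ of $\eta^2B_0/2$. At most $C\eta^{-2D}$ tiles meet $K$. Averaging (9) over $y\in\eta^2B_0$ shows that $v$ is within $C\eta\operatorname{cost}(\tau)$, in $L^1$, of its tilewise average. Therefore
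$$|\tau(\varphi)|\leq\operatorname{cost}(\tau)\Big(C\eta\operatorname{Lip}(\varphi)+\max_{B\cap K\neq\emptyset}\frac1{|B|}\Big\|\int_B\nabla\varphi\Big\|\Big).\tag{10}$$

Let $f\in\mathrm{Lip}_1$ satisfy $\sigma(f)=\|\sigma\|_W$. Apply Lemma 13, with accuracy $\eta$, to $f$ and the tiles of all the moves. Summing (10) with $\varphi=f-g$ gives $|\sigma(f-g)|\leq C\eta\|\sigma\|_W$. For $\eta$ small enough,
$$\|\sigma\|_W\leq(1+\varepsilon)\,\sigma(g),$$
where $g\in\mathrm{Lip}_1$ has at most $M=M(d,N,\varepsilon)$ affine pieces.

*From $g$ to a network.* Return to the original space, normalize $g(0)=0$, and work on the ball of radius $R'=R(1+\sqrt d)$, which contains the support of $\sigma$. On a closed convex domain, a continuous piecewise affine function is a maximum of minima of its affine pieces $l_j$ (Ovchinnikov, 2002). Tanielian et al. (2021) use such representations for GroupSort networks. Here $\|\nabla l_j\|\leq1$ and $|l_j(0)|\leq2R'$. By repeating terms, we may assume that there are $2^M$ minima with $2^M$ terms each.

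The first layer computes the linear parts, each in duplicate so that sorting leaves them unchanged. The next $\lceil2R'/K_2\rceil$ layers add the constant terms. The remaining layers evaluate the minima and the maximum pairwise, using rows with a single nonzero entry, equal to $1$. This network satisfies Assumption 1, and its depth and hidden widths depend only on $M$ and $R'/K_2$. ∎

### A.3 Proof of Theorem 11

Put $\ell=n^{-1/d}$. For $d\geq3$, the empirical measure of the uniform law on $[0,1]^d$ is at expected $W_1$ distance $O(\ell)$ from it (Fournier and Guillin, 2015, Theorem 1). Each $G_\theta$ is $K_1^p$-Lipschitz, so $\mathbb EW_1(\mu^\star,\mu_n)\leq C\ell$ for $\mu^\star\in\mathscr P$. The upper bound follows from $W_1(\mu^\star,\mu_{\tilde\theta_n})\leq2W_1(\mu^\star,\mu_n)+\delta$.

For the lower bound, note that for any $\nu\in\mathscr P$,
$$W_1(\mu^\star,\mu_{\tilde\theta_n})\geq W_1(\mu_n,\mu^\star)-W_1(\mu_n,\nu)-\delta.\tag{11}$$

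*The target.* Let $Y=2Z_1-1$ and $U=(|Y|,Z_2,\dots,Z_d)$. Then $U$ is uniform on the cube, and the sign of $Y$ is uniform and independent of $U$. Let $t=\beta\ell$, with $\beta\in(0,1)$ to be chosen. Take for $\mu^\star$ the law of $(U,tY)$ and for $\nu$ the law of $(U,0)$, in $\mathbb R^{d+1}\subseteq\mathbb R^D$.

Both vectors are linear functions of the $d+1$ nonnegative units $Y_+,(-Y)_+,Z_2,\dots,Z_d$. After a dilation by a factor depending only on $d,p,K_1$, both laws therefore belong to $\mathscr P$. We ignore this factor, which only changes the constant.

Write $X_i=(U_i,tY_i)$. Given the sample, let $(X,X_I)$ be an optimal coupling of $\mu^\star$ and $\mu_n$, with $X=(U,tY)$. Let $f\in\mathrm{Lip}_1$ be a Kantorovich potential, so that $f(X)-f(X_I)=\|X-X_I\|$ almost surely. The coupling and the potential are chosen measurably in the sample. Note that $X$ is independent of the sample. Set
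$$r_i=\|U-U_i\|,\qquad\rho=\min_ir_i,\qquad\Gamma_i=\sqrt{r_i^2+t^2(Y-Y_i)^2}-\sqrt{r_i^2+t^2Y_i^2}.$$
Since $((U,0),X_I)$ couples $\nu$ and $\mu_n$,
$$\mathbb E\big[W_1(\mu_n,\mu^\star)-W_1(\mu_n,\nu)\big]\geq\mathbb E\,\Gamma_I.\tag{12}$$

In what follows, constants depend only on $d$. We have $\mathbb Er_I\leq C\ell$, and a union bound gives $\mathbb P(\rho\leq x\ell)\leq Cx^d$. As $d\geq3$, this implies $\mathbb E\rho^{-2}\leq C\ell^{-2}$. Finally, $|\Gamma_i|\leq2t^2/\rho$ for all $i$.

*The index $I$ hardly depends on the sign of $Y$.* Fix $A>1$. Let $J$ be the smallest index minimizing $f(X_j)+r_j$ among those with $r_j\leq A\ell$, and let $J=1$ if there is none. This index depends only on $U$ and the sample. If $r_I\leq A\ell$, then
$$f(X_J)+r_J\leq f(X_I)+r_I\leq f(X)\leq f(X_J)+r_J+2t.$$
If in addition $I\neq J$, there are thus $i\neq j$ with $r_i,r_j\leq A\ell$ such that $r_i-r_j$ is within $2t$ of $f(X_j)-f(X_i)$. Given the sample, the probability of this event for one pair is at most $\ell^d\omega((U_j-U_i)/\ell)$, where
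$$\omega(v)=\sup_{b\in\mathbb R}\operatorname{vol}\big\{x:\ \|x\|\leq A,\ \|x-v\|\leq A,\ \big|\|x\|-\|x-v\|-b\big|\leq2\beta\big\}.$$
The density of $(U_j-U_i)/\ell$ is at most $\ell^d$, and $n^2\ell^{2d}=1$. With Markov's inequality for $r_I$, we obtain
$$\mathbb P(I\neq J)\leq\frac CA+\int\omega(v)\,dv.$$

For $v\neq0$, the level sets of $\|x\|-\|x-v\|$ are null, so $\omega(v)\to0$ as $\beta\to0$. The function $\omega$ is bounded by the volume of $B(0,A)$ and vanishes for $\|v\|>2A$. By dominated convergence, $\mathbb P(I\neq J)$ can be made arbitrarily small, uniformly in $n$, by taking $A$ large and then $\beta$ small.

*Merging the sheets lowers the cost.* On $[-t,t]$, the function $y\mapsto(r_J^2+(y-tY_J)^2)^{1/2}$ has second derivative at least $r_J^2/(r_J^2+4t^2)^{3/2}$. Averaging over the sign of $Y$ gives
$$\mathbb E\,\Gamma_J\geq\mathbb E\,\frac{t^2Y^2r_J^2}{2(r_J^2+4t^2)^{3/2}}.$$
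When $\mathbb P(I\neq J)\leq1/8$, the bounds on $\rho$ and $r_I$ show that the event $\{|Y|\geq1/8,\ c\ell\leq r_J\leq C\ell\}$ has probability at least $1/2$, with constants independent of $A$ and $\beta$. Hence $\mathbb E\Gamma_J\geq ct^2/\ell$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\Gamma_I\geq\mathbb E\,\Gamma_J-4t^2\big(\mathbb E\rho^{-2}\big)^{1/2}\,\mathbb P(I\neq J)^{1/2}\geq\frac{t^2}{\ell}\Big(c-C\,\mathbb P(I\neq J)^{1/2}\Big).$$
Fix $A$ and $\beta$, depending only on $d$, so that the last factor is at least $c/2$. Then $\mathbb E\Gamma_I\geq c\beta^2\ell/2$, and the lower bound follows from (11) and (12). ∎
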